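# Optimal Learning of Ising Models under Cellwise Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional data are often corrupted entry by entry, so that few samples are entirely clean. We study learning an Ising model on $d$ spins when an adversary may flip an $\varepsilon$ fraction of the observations of *every* spin. Existing robust guarantees give total variation error of order $\varepsilon d$, and so tolerate only a constant number of flips per sample. We determine the optimal error with polynomially many samples, up to logarithmic factors. Its exponent changes exactly at Dobrushin's threshold: for models of $\ell_1$-width $\lambda$, the error is $\varepsilon d^{1/2}$ if $\lambda<1$ and $\varepsilon d^{3/4}$ if $\lambda>1$. The interaction matrix shows no such transition, and its optimal Frobenius error is $\varepsilon d^{1/2}$ at every temperature. The upper bounds follow from a reverse form of Marton's transportation inequality that requires no mixing condition. For $\lambda<1$ and every fixed $\gamma>0$, we also give a polynomial-time algorithm that tolerates $d^{1/2-\gamma}$ flips per sample.

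## 1 Introduction

Errors in large datasets often affect single entries: one sensor in an array fails, or one marker in a genotype is misread. With many variables, a small rate of such errors reaches almost every sample. This is known as *cellwise* corruption (Alqallaf et al., 2009), and it defeats methods that rely on most samples being clean.

The Ising model is the basic model of dependent binary data. Its robust learning has been studied in two main settings. In the first, a small fraction of the samples is replaced adversarially (Lindgren et al., 2019; Prasad et al., 2020; Diakonikolas et al., 2021). In the second, entries are erased or flipped independently at random (Hamilton et al., 2017; Goel et al., 2019). Neither covers errors that are both widespread and dependent on the data. We therefore consider the coordinate-level adversary of Liu et al. (2021), who inspects the data and changes an $\varepsilon$ fraction of each of the $d$ coordinates. An average sample may then contain $\varepsilon d$ wrong entries.

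These works leave open how many wrong entries per sample can be tolerated. Treating each affected sample as an outlier gives total variation error $O(\varepsilon d)$, and hence a constant number. Product distributions show that no method tolerates more than order $\sqrt d$. To our knowledge, nothing between these bounds was known for general graphs, at any temperature.

We close this gap. Up to logarithmic factors, the answer is $d^{1/2}$ under Dobrushin's condition, and $d^{1/4}$ once the width may exceed Dobrushin's threshold by any fixed amount.

### 1.1 Contributions

We consider models of $\ell_1$-width $\lambda$ and maximum degree $\Delta$. Taking $\Delta=d-1$ allows all graphs.

- We bound the Kullback–Leibler divergence between two Ising models by the *square* of a Hamming transport distance, at every temperature. This yields an estimator with Frobenius error $\widetilde O(\varepsilon\sqrt d)$ and total variation error $\widetilde O(\varepsilon\sqrt d\,\Delta^{1/4})$. The factor $\Delta^{1/4}$ disappears when $\lambda<1$. The estimator does not need to know $\varepsilon$, but it is not computationally efficient.

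- We prove matching lower bounds. In particular, the factor $\Delta^{1/4}$ is necessary for every $\lambda>1$.

- For $\lambda<1$, we give a polynomial-time algorithm with error $\widetilde O(\varepsilon^{1-1/q}\sqrt d)$, where $q$ is an arbitrarily large constant.

### 1.2 Related Works

**Learning Ising Models.** Without corruption, models of bounded width can be learned efficiently at any temperature (Klivans and Meka, 2017). Devroye et al. (2020) find the minimax rate in total variation. The closest work to ours is Diakonikolas et al. (2021). Under Dobrushin's condition and a restriction on the external field, they obtain error $O(\alpha\log(1/\alpha))$ in polynomial time when an $\alpha$ fraction of the samples is corrupted. In our setting, $\alpha$ can be $\min\{1,\varepsilon d\}$.

**Cellwise Robustness.** Existing theory mainly concerns means (Liu et al., 2021) and covariance or precision matrices (Loh and Tan, 2018; Lounici and Pacreau, 2023). Our test function limits the influence of each coordinate separately and charges that coordinate for its own corruption rate. Huang et al. (2023) use this accounting for coordinate-wise medians in multitask regression. In an Ising model, each term of the test also depends on all the other corrupted coordinates, and controlling this dependence is our main task.

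**Transportation Inequalities.** Under Dobrushin-type conditions, Hamming transport distances are at most a multiple of the square root of the relative entropy (Marton, 2019). In the reverse direction, Polyanskiy and Wu (2016) give bounds that are linear in the transport cost. Here a linear bound gives divergence $O(\varepsilon d)$, which again permits only a constant number of flips.

**Techniques.** We use the concentration argument of Chatterjee (2007) for pseudolikelihood residuals. Conditioning on random subsets of spins and anti-concentration at low temperature appear in Dagan et al. (2021). Our lower bound stores bits in the phases of gadgets, as in Sly (2010), and encodes constraints in a Markov random field, as in Bogdanov et al. (2008). The efficient algorithm adapts sum-of-squares moment estimation (Hopkins and Li, 2018; Kothari et al., 2018), followed by likelihood maximization as in Diakonikolas et al. (2021).

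### 1.3 Notation

We write $A_j$ for the $j$-th row of a matrix $A$, and $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Z^2/t^2}\le2\}$. Let $\mathrm{clip}_t(u)=\max\{-t,\min\{t,u\}\}$. Positive constants $c,C$ depend only on $\lambda$ and may change between lines. The notation $\widetilde O$ also hides logarithmic factors. We set
$$\omega(t)=t\sqrt{\log(e+d/t)},\qquad \omega(0)=0 .$$
This function is increasing, and $\omega(Ct)\le C\omega(t)$ for $C\ge1$.

## 2 Ising Models under Cellwise Corruption

An Ising model on $\{\pm1\}^d$, with $d\ge2$, has the form
$$P(x)=\frac1{Z(J,b)}\exp\Big(\tfrac12x^\top Jx+b^\top x\Big),$$
where $J$ is symmetric with zero diagonal. Let $X^1,\dots,X^n$ be independent draws from an unknown model $P^\star$ with interaction matrix $J^\star$. Fix $\lambda>0$ and $1\le\Delta\le d-1$.

**Condition 1 (Bounded width).** The model $P^\star$ belongs to the class $\mathcal I(\lambda,\Delta)$ of models with $\|J_j\|_1\le\lambda$, $\|J_j\|_0\le\Delta$ and $|b_j|\le1$ for all $j$.

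The case $\lambda<1$ is Dobrushin's condition, also called high temperature.

**Condition 2 (Cellwise corruption).** We observe $Y^1,\dots,Y^n\in\{\pm1\}^d$, chosen by an adversary who knows $P^\star$ and the clean samples. For some $\varepsilon\in(0,1]$, the rates $\varepsilon_j=|\{t:Y^t_j\ne X^t_j\}|/n$ satisfy $\sum_j\varepsilon_j^2\le\varepsilon^2d$.

Condition 2 holds whenever $\varepsilon_j\le\varepsilon$ for all $j$, and our lower bounds use only such adversaries. A budget per sample alone would not permit learning, since one flip per sample can erase a coordinate.

### 2.1 Algorithm Overview

We use the distance of Marton (2019),
$$W(P,Q)=\min\Big(\sum_{j=1}^d\mathbb P(X_j\ne X'_j)^2\Big)^{1/2},$$
where the minimum is over couplings of $X\sim P$ and $X'\sim Q$. Let $\mathcal G$ consist of the functions $g$ such that
$$|g(x)-g(x')|\le\sum_jw_j\mathbf 1(x_j\ne x_j')\quad\text{for all }x,x',$$
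for some nonnegative weights with $\|w\|_2\le1$. Writing the Euclidean norm as a maximum over $w$, the minimax theorem and Kantorovich duality give
$$W(P,Q)=\max_{g\in\mathcal G}\ (\mathbb E_Pg-\mathbb E_Qg).\tag{1}$$
In particular, $W$ satisfies the triangle inequality. By Cauchy–Schwarz, the adversary moves the sample average of any $g\in\mathcal G$ by at most $\varepsilon\sqrt d$. We therefore use a minimum distance estimator in the manner of Yatracos (1985).

> **Algorithm 1: Minimum transport distance**
>
> **Input:** $Y^1,\dots,Y^n$, $\lambda$, $\Delta$.
>
> 1. Let $\mathcal N$ be the set of models in $\mathcal I(\lambda,\Delta)$ whose parameters are multiples of $1/(d^3n)$.
> 2. For each ordered pair in $\mathcal N$, choose a maximizer in (1). Let $\mathcal G_0$ be the set of these functions.
> 3. Choose $\widehat P\in\mathcal N$ to minimize $\max_{g\in\mathcal G_0}\big|\mathbb E_{\widehat P}\,g-\frac1n\sum_tg(Y^t)\big|$.
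>
> **Output:** $\widehat P$ and its interaction matrix $\widehat J$.

With enough samples, $W(\widehat P,P^\star)=O(\varepsilon\sqrt d)$. The work lies in showing that Ising models that are close in $W$ are also close in their parameters and in total variation.

### 2.2 Analysis of Estimation Error

Let $P,Q\in\mathcal I(\lambda,\Delta)$ have parameters $(J,b)$ and $(J+A,b+a)$. We first bound the difference of their interactions.

**Proposition 1 (Error bound for interactions).** *For every $\lambda>0$, we have $\|A\|_F\le C\,\omega(W(P,Q))$.*

The proof correlates the residual of spin $j$ with the difference of local fields, $h_j(x)=a_j+\langle A_j,x\rangle$. At low temperature, $h_j$ can be very large in a rare phase, where the adversary may concentrate its budget. We therefore clip $h_j$ at a multiple of $\|A_j\|_2$. We also evaluate it on a random half of the spins. This separates it from the residuals of the other half, so that a contraction argument controls all sets of flips at once.

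**Proposition 2 (Reverse transportation inequality).** *For every $\lambda>0$,*
$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le C\sqrt\Delta\ \omega(W(P,Q))^2 .$$
*If $\lambda<1$, this holds without the factor $\sqrt\Delta$, and moreover $\|a+A\,\mathbb E_PX\|_2\le C\,\omega(W(P,Q))$.*

These propositions lead to the following theorem. All three results are proved in Appendix B.

**Theorem 1 (Error bound at every temperature).** *Under Conditions 1 and 2, let*
$$\delta=\varepsilon\sqrt d+d\sqrt{\frac{\Delta\log(dn)}{n}},\qquad \delta_0=\varepsilon\sqrt d+\sqrt{\frac{d\Delta\log(dn)}{n}} .$$
*With probability at least $0.99$, Algorithm 1 satisfies*
$$\|\widehat J-J^\star\|_F\le C\omega(\delta),\qquad \mathrm{TV}(\widehat P,P^\star)\le C\Delta^{1/4}\omega(\delta).$$
*If $\lambda<1$, both errors are at most $C\omega(\delta_0)$.*

The corruption term dominates once $n\ge d\Delta\log(dn)/\varepsilon^2$. Up to a logarithm, the sampling term in $\delta_0$ is the uncorrupted minimax rate for Ising models on a graph with $d\Delta$ edges (Devroye et al., 2020). We do not claim that the sampling term in $\delta$ is optimal.

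**Table 1.** Total variation error for arbitrary graphs and polynomially large $n$, omitting constants and logarithms. The tolerance is the average number $\varepsilon d$ of flips per sample up to which the error is small.

| Method | Width | Error | Tolerance | Polynomial time |
|---|---|---|---|---|
| Yatracos (1985) | any $\lambda$ | $\varepsilon d$ | $1$ | no |
| Diakonikolas et al. (2021) | $\lambda<1$ | $\varepsilon d$ | $1$ | yes |
| Theorem 1 | $\lambda<1$ | $\varepsilon d^{1/2}$ | $d^{1/2}$ | no |
| Theorem 3 | $\lambda<1$ | $\varepsilon^{1-1/q}d^{1/2}$ | $d^{1/2-\gamma}$ | yes |
| Theorem 1 | any $\lambda$ | $\varepsilon d^{3/4}$ | $d^{1/4}$ | no |
| Lower bound (Theorem 2) | any $\lambda$ | $\varepsilon d^{1/2}$ | $d^{1/2}$ | – |
| Lower bound (Theorem 2) | $\lambda>1$ | $\varepsilon d^{3/4}$ | $d^{1/4}$ | – |

### 2.3 Lower Bound

We compare two models in which a group of spins receives opposite local fields. Converting one model into the other requires flipping spin $j$ with probability about $\mathbb E|h_j|$. The total variation distance is about $\mathbb E\|h\|_2$. Fields of constant magnitude $\varepsilon$ thus give the rate $\varepsilon\sqrt d$.

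For $\lambda>1$, we construct a model with $K$ nearly equally likely phases, each of which turns on the fields of a different set of $d/K$ spins. Each field is active a $1/K$ fraction of the time, so it can have size $K\varepsilon$. The distance becomes $\varepsilon\sqrt{Kd}$. Thermal noise in the inactive fields limits $K$ to about $\sqrt\Delta$. The proof is in Appendix C.

**Theorem 2 (Minimax lower bound).** *Let $n\ge6\log(100d)/\varepsilon$. For every estimator and each inequality below, there are $P^\star\in\mathcal I(\lambda,\Delta)$ and an adversary with $\max_j\varepsilon_j\le\varepsilon$ for which the inequality holds with probability at least $1/3$.*

*(a) For every $\lambda>0$,*
$$\|\widehat J-J^\star\|_F\ge c\,\varepsilon\sqrt d,\qquad \mathrm{TV}(\widehat P,P^\star)\ge c\min\{1,\varepsilon\sqrt d\}.$$

*(b) For every $\lambda>1$,*
$$\mathrm{TV}(\widehat P,P^\star)\ge c\min\Big\{1,\ \frac{\varepsilon\sqrt d\,\Delta^{1/4}}{\log^2(2\Delta)}\Big\}.$$

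Hence, for every $\lambda\ne1$ and $n\ge d\Delta\log(dn)/\varepsilon^2$, Algorithm 1 is minimax optimal in both metrics up to logarithmic factors.

**Remark 1 (Higher-order interactions).** The positive result at low temperature is specific to pairwise models. Suppose cubic interactions are allowed, and define the width as the largest total absolute weight of the interactions containing one spin. For every $\lambda>1$, an average of $O(\log^4d)$ flips per sample then forces constant error; see Appendix C.3.

## 3 Polynomial-Time Learning at High Temperature

In this section, $\lambda<1$ and $\varepsilon$ is known. As usual, we count the solution of a semidefinite program as a number of operations polynomial in its size.

### 3.1 Algorithm Overview

A *pseudo-expectation of degree $q$* is a linear functional $\widetilde{\mathbb E}$ on polynomials in $x$ of degree at most $q$. It respects the identities $x_j^2=1$, has $\widetilde{\mathbb E}1=1$, and has $\widetilde{\mathbb E}f^2\ge0$ whenever $\deg f\le q/2$.

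We replace each observed sample by a pseudo-expectation. Together, these must stay close to the data and have sub-Gaussian moments of order $q$. We then fit a model to their first two moments.

> **Algorithm 2: Cell repair and likelihood maximization**
>
> **Input:** $Y^1,\dots,Y^n$, $\lambda<1$, $\varepsilon$, and a power of two $q\ge4$.
>
> 1. Set $\widehat\mu=\frac1n\sum_tY^t$ and $\delta_q=\sqrt q\,\varepsilon^{1-1/q}\sqrt d$. Let $C_1$ be a large constant depending on $\lambda$.
> 2. Find pseudo-expectations $\widetilde{\mathbb E}_1,\dots,\widetilde{\mathbb E}_n$ of degree $q$, with average $\widetilde{\mathbb E}$, such that:
>    - the numbers $e_j=\frac1n\sum_t\widetilde{\mathbb E}_t(1-x_jY_j^t)/2$ satisfy $\|e\|_2\le\varepsilon\sqrt d$;
>    - the polynomial $v\mapsto(C_1q)^{q/2}\|v\|_2^q-\widetilde{\mathbb E}\langle v,x-\widehat\mu\rangle^q$ is a sum of squares.
> 3. Minimize $\log Z(J,b)-\widetilde{\mathbb E}[\frac12x^\top Jx+b^\top x]$ over $\mathcal I(\lambda,d-1)$, to accuracy $\delta_q^2$.
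>
> **Output:** the resulting model $\widehat P$.

### 3.2 Analysis of Estimation Error

**Theorem 3 (Error bound in polynomial time).** *Under Conditions 1 and 2, let $\lambda<1$ and $n\ge100(4d)^q+d/\varepsilon^2$. Algorithm 2 runs in time polynomial in $n$, and with probability at least $0.9$,*
$$\mathrm{TV}(\widehat P,P^\star)\le C\,\omega\big(\sqrt q\,\varepsilon^{1-1/q}\sqrt d\big).$$

The proof is in Appendix D. If $\varepsilon d=d^{1/2-\gamma}$ with $0<\gamma\le1/2$, any fixed $q\ge2/\gamma$ gives error $\widetilde O(d^{-\gamma/2})$. Taking $q$ of order $\log(1/\varepsilon)$ gives the optimal rate $\widetilde O(\varepsilon\sqrt d)$ with quasi-polynomial time and sample size.

## 4 Conclusion

We determine the cost of cellwise corruption for Ising models of bounded width, up to logarithmic factors. The cost for the interaction matrix is the same at all temperatures, while the cost for the distribution grows by $\Delta^{1/4}$ beyond Dobrushin's threshold. The total variation rate at $\lambda=1$, the optimal sample size for $\lambda>1$, and efficient estimation for $\lambda>1$ are not settled here.

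## A Technical Lemmas

**Lemma A.1 (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6).** *Suppose that a random vector $r$ satisfies $\|\langle r,v\rangle\|_{\psi_2}\le B\|v\|_2$ for all $v$. Let $T$ be a finite set containing $0$, and let $\xi$ be a standard Gaussian vector. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,*
$$\max_{v\in T}\langle r,v\rangle\le CB\Big(\mathbb E\max_{v\in T}\langle\xi,v\rangle+u\max_{v\in T}\|v\|_2\Big).$$

**Lemma A.2 (Concentration at high temperature).** *Let $\lambda<1$ and $Q\in\mathcal I(\lambda,d-1)$. Under $Q$, every $g\in\mathcal G$ satisfies $\|g-\mathbb E_Qg\|_{\psi_2}\le C$. Moreover, $W(P,Q)\le C\sqrt{\mathrm{KL}(P\|Q)}$ for every distribution $P$.*

*Proof.* The first statement is Gaussian concentration under Dobrushin's condition (Külske, 2003). It applies because the influence of spin $i$ on spin $j$ is at most $|J_{ij}|$. The variational formula for relative entropy then gives $s(\mathbb E_Pg-\mathbb E_Qg)\le\mathrm{KL}(P\|Q)+Cs^2$ for all $s>0$. Optimize over $s$ and use (1). ∎

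**Lemma A.3 (Expectations over small events).**

*(a) If $Z\ge0$ and $\mathbb P\big(Z>B(\sqrt{\log 2d}+u)\big)\le2e^{-u^2}$ for all $u\ge0$, then $\mathbb E[Z\mathbf 1(E)]\le CB\,\omega(\mathbb P(E))$ for every event $E$.*

*(b) For $p\in[0,1]^d$, we have $\sum_j\omega(p_j)^2\le6\,\omega(\|p\|_2)^2$.*

*Proof.* For (a), integrate $\min\{\mathbb P(E),\mathbb P(Z>t)\}$ over $t\ge0$. For (b), let $t=\|p\|_2>0$ and replace each $p_j$ by $\max\{p_j,t/d\}$. The sum is then at most $2t^2\log(e+d^2/t)$. Since $t\le\sqrt d$, we have $d^2/t\le(d/t)^3$. ∎

**Lemma A.4 (Curie–Weiss magnetization).** *Fix $\beta>1$. Let $m$ be the average of $s$ spins whose law is proportional to $\exp(\beta sm^2/2)$. For large $s$, we have $\mathbb E|m|\ge c$ and $\big\||m|-\mathbb E|m|\big\|_{\psi_2}\le C/\sqrt s$, with constants depending only on $\beta$.*

*Proof.* Let $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)-\frac{\beta t^2}2$. On $[0,1]$ it has a unique minimizer $t_\beta\in(0,1)$, and $I''(t_\beta)>0$. Hence $I(t)-I(t_\beta)$ is of order $(t-t_\beta)^2$ on $[0,1]$.

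By Stirling's formula, the total weight of $\{m=t\}$ is of order $2^se^{-sI(t)}(1+s(1-t^2))^{-1/2}$. The normalizing constant is therefore at least $c2^se^{-sI(t_\beta)}$, and $\mathbb P(|m|=t)\le Cs^{-1/2}e^{-cs(t-t_\beta)^2}$. Summing over the grid of spacing $2/s$ gives $\||m|-t_\beta\|_{\psi_2}\le C/\sqrt s$, which implies both claims. ∎

## B Results on Upper Bounds

For a model $P$ with parameters $(J,b)$, define the local fields and residuals
$$\theta_j(x)=b_j+\langle J_j,x\rangle,\qquad r_j(x)=x_j-\tanh\theta_j(x).$$
Given the other spins $X_{-j}$, the spin $X_j$ has mean $\tanh\theta_j$ and variance $\operatorname{sech}^2\theta_j$. Write $\phi^\pm$ for a function $\phi$ evaluated with $x_j=\pm1$. Then
$$\mathbb E_P[r_j\phi\mid X_{-j}]=\operatorname{sech}^2(\theta_j)\,\frac{\phi^+-\phi^-}2.\tag{2}$$
Under Condition 1, $\operatorname{sech}^2\theta_j\ge\kappa:=\operatorname{sech}^2(\lambda+1)$. The symmetric matrix $(|J_{ij}|)$ has row sums, and hence operator norm, at most $\lambda$.

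### B.1 Lemma B.1 and its Proof

**Lemma B.1 (Concentration and anti-concentration).** *Let $X\sim P\in\mathcal I(\lambda,\Delta)$, for any $\lambda>0$.*

*(a) For every $S\subseteq[d]$ and $v\in\mathbb R^{S^c}$,*
$$\mathbb E\Big[\exp\Big(\sum_{j\notin S}v_jr_j(X)\Big)\,\Big|\,X_S\Big]\le e^{(1+\lambda)\|v\|_2^2}.$$

*(b) For every affine function $h(x)=v_0+\langle v,x\rangle$, we have $\mathbb E\min\{h(X)^2,\|v\|_2^2\}\ge c\|v\|_2^2$.*

*Proof.* (a) We follow Chatterjee (2007). All expectations are conditional on $X_S$, and all sums run over $S^c$. Let $F=\sum_jv_jr_j$ and $\phi=e^{sF}$, with $s\ge0$. Flipping $x_j$ changes $F$ by at most $D_j=2|v_j|+2\sum_i|J_{ij}||v_i|$. Therefore $|\phi^+-\phi^-|\le sD_j(\phi^++\phi^-)/2$.

If $\pi_\pm$ are the conditional probabilities of $X_j=\pm1$, then $\operatorname{sech}^2\theta_j=4\pi_+\pi_-$. Thus (2) gives
$$|\mathbb E[r_j\phi\mid X_{-j}]|\le sD_j\pi_+\pi_-(\phi^++\phi^-)\le sD_j\,\mathbb E[\phi\mid X_{-j}].$$
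Hence $M(s)=\mathbb Ee^{sF}$ satisfies
$$M'(s)\le s\sum_j|v_j|D_j\,M(s)\le2(1+\lambda)\|v\|_2^2\,sM(s).$$
Integrating from $0$ to $1$ proves (a).

(b) By scaling, assume $\|v\|_2=1$. Take $S=\emptyset$ and $\phi=\mathrm{clip}_3(h)$. By monotonicity, $v_j(\phi^+-\phi^-)/2\ge0$. This quantity equals $v_j^2$ when $|h(X)|\le1$, because one flip changes $h$ by at most $2$. So (2) gives
$$\mathbb E[F\phi]\ge\kappa\,\mathbb P(|h|\le1).$$
Let $m=\mathbb E\min\{h^2,1\}$. Then $\mathbb P(|h|\le1)\ge1-m$ and $\mathbb E\phi^2\le9m$, while (a) implies $\mathbb EF^2\le2(1+\lambda)$. Cauchy–Schwarz yields $\kappa(1-m)\le3\sqrt{2(1+\lambda)m}$, so $m\ge c$. ∎

### B.2 Proof of Proposition 1

Let $(X,X')$ be an optimal coupling of $P$ and $Q$. Put $p_j=\mathbb P(X_j\ne X_j')$, so that $W:=W(P,Q)=\|p\|_2$. The residuals $r_j$ are those of $P$. They satisfy
$$\mathbb E|r_j(X')-r_j(X)|\le\bar p_j:=2p_j+2\sum_i|J_{ji}|p_i,\qquad\|\bar p\|_2\le2(1+\lambda)W.\tag{3}$$
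Let $h_j(x)=a_j+\langle A_j,x\rangle$ and $\tau_j=\|A_j\|_2$. By the mean value theorem,
$$\mathbb E[r_j(X')\mid X'_{-j}]=\tanh(\theta_j+h_j)-\tanh\theta_j=\kappa_jh_j,\tag{4}$$
where the functions are evaluated at $X'$ and $\kappa_j(X')\in[\kappa,1]$.

**The test function.** For $S\subseteq[d]$, let $h_j^S(x)=a_j+2\sum_{i\in S}A_{ji}x_i$. With $S$ uniformly random, define
$$g_j(x)=\mathbb E_S\,\mathrm{clip}_{3\tau_j}\big(h_j^S(x)\big),\qquad G(x)=\sum_jr_j(x)g_j(x).$$
Since $A_{jj}=0$, the function $g_j$ does not depend on $x_j$. Hence $\mathbb EG(X)=0$.

**Separation.** We have $h_j^S(x)=h_j(x)+\sum_i\sigma_iA_{ji}x_i$, where the $\sigma_i=2\cdot\mathbf 1(i\in S)-1$ are independent uniform signs. For every $x$, the last sum has the law of $N_j=\sum_i\sigma_iA_{ji}$, which is symmetric with variance $\tau_j^2$. Thus $g_j=\varphi_j(h_j)$, where
$$\varphi_j(u)=\mathbb E\,\mathrm{clip}_{3\tau_j}(u+N_j)$$
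is odd and nondecreasing. If $\tau_j>0$, its slope on $[-\tau_j,\tau_j]$ is at least $\mathbb P(|N_j|<2\tau_j)\ge3/4$. It follows that $h_jg_j\ge\frac34\min\{h_j^2,\tau_j^2\}$. By (4) and Lemma B.1(b) for $Q$,
$$\mathbb EG(X')=\sum_j\mathbb E_Q[\kappa_jh_jg_j]\ge c\|A\|_F^2.\tag{5}$$

**Stability.** We decompose
$$G(X')-G(X)=\sum_j\big(r_j(X')-r_j(X)\big)g_j(X')+\sum_jr_j(X)\big(g_j(X')-g_j(X)\big).\tag{6}$$
Since $|g_j|\le3\tau_j$, the first sum has expectation at most $3\sum_j\tau_j\bar p_j\le C\|A\|_FW$.

For the second sum, fix $S$ and condition on $X_S=x$. For $y\in\{\pm1\}^S$, define
$$v(y)=\Big(\mathrm{clip}_{3\tau_j}(h_j^S(y))-\mathrm{clip}_{3\tau_j}(h_j^S(x))\Big)_{j\notin S},\qquad D(y)=\sum_{i\in S}\tau_i\mathbf 1(y_i\ne x_i).$$
Under this conditioning, the vectors $v(y)$ are deterministic. Their unclipped versions are
$$\bar v(y)=2\sum_{i\in S}(y_i-x_i)A_{S^c,i}.$$
Clipping is 1-Lipschitz, so $\|v(y)-v(y')\|_2\le\|\bar v(y)-\bar v(y')\|_2$.

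By the symmetry of $A$, we have $\|A_{S^c,i}\|_2\le\tau_i$. Thus the vectors $\bar v(y)$ with $D(y)\le R$ lie in the convex hull of at most $2d$ fixed vectors of norm at most $4R$. The set $T_R=\{v(y):D(y)\le R\}$ therefore contains $0$ and has radius at most $4R$. By the Sudakov–Fernique inequality,
$$\mathbb E\max_{v\in T_R}\langle\xi,v\rangle\le4R\sqrt{2\log2d}.$$
Lemmas B.1(a) and A.1 now show that, with conditional probability at least $1-2e^{-u^2}$,
$$\max_{v\in T_R}\langle r_{S^c}(X),v\rangle\le CR\big(\sqrt{\log2d}+u\big).\tag{7}$$

If $D(y)=0$, then $v(y)=0$. Otherwise, let $\tau_i$ be the largest term of $D(y)$ and let $k=\lceil D(y)/\tau_i\rceil\le d$. Then $D(y)\le k\tau_i\le2D(y)$. Take a union bound in (7) over the at most $d^2$ radii $k\tau_i$. This gives a random variable $Z_S\ge0$, a function of $X$, such that
$$\langle r_{S^c}(X),v(y)\rangle\le Z_SD(y)\ \text{ for all }y,\qquad \mathbb P\big(Z_S>C(\sqrt{\log2d}+u)\big)\le2e^{-u^2}.$$
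Because the bound holds for all $y$, we may substitute $y=X'_S$. Lemma A.3 gives
$$\mathbb E\langle r_{S^c}(X),v(X'_S)\rangle\le\sum_i\tau_i\,\mathbb E[Z_S\mathbf 1(X_i\ne X_i')]\le C\sum_i\tau_i\,\omega(p_i)\le C\|A\|_F\,\omega(W).$$

Finally, $h_j^S$ does not depend on whether $j\in S$. The second sum in (6) therefore equals $2\,\mathbb E_S\langle r_{S^c}(X),v(X_S')\rangle$. Combining these bounds with (5) gives $c\|A\|_F^2\le C\|A\|_F\,\omega(W)$. ∎

### B.3 Proof of Proposition 2

We keep the notation above. Up to an additive constant, $\log(Q/P)$ equals $f(x)=\frac12x^\top Ax+a^\top x$, and
$$f(x')-f(x)=\tfrac12\sum_j(x_j'-x_j)\big(h_j(x)+h_j(x')\big).\tag{8}$$
Consequently,
$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)=\mathbb E[f(X')-f(X)]\le\sum_j\mathbb E\Big[\mathbf 1(X_j\ne X_j')\big(|h_j(X)|+|h_j(X')|\big)\Big].\tag{9}$$
Since $\mathbb Er_j(X)=0$, equations (3) and (4) give $|\mathbb E_Q[\kappa_jh_j]|\le\bar p_j$. Hence
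$$\kappa\,|\mathbb E_Qh_j|\le\bar p_j+\mathbb E_Q|h_j-\mathbb E_Qh_j|.\tag{10}$$

**Case 1: any $\lambda$.** Each row of $A$ has at most $2\Delta$ nonzero entries, so $|h_j-\mathbb E_Qh_j|\le2\|A_j\|_1\le2\sqrt{2\Delta}\,\tau_j$. By (10), $\max_x|h_j(x)|\le C(\bar p_j+\sqrt\Delta\,\tau_j)$. Thus (9) is at most $CW(W+\sqrt\Delta\|A\|_F)$, and Proposition 1 gives the claim.

**Case 2: $\lambda<1$.** Under $Q$, Lemma A.2 gives $\|h_j-\mathbb E_Qh_j\|_{\psi_2}\le C\tau_j$. By (10), $|\mathbb E_Qh_j|\le C(\bar p_j+\tau_j)$. Proposition 1 then gives $\|\mathbb E_Qh\|_2\le C\omega(W)$. By Lemma A.3,
$$\sum_j\mathbb E\big[\mathbf 1(X_j\ne X_j')|h_j(X')|\big]\le\sum_jp_j|\mathbb E_Qh_j|+C\sum_j\tau_j\omega(p_j)\le C\omega(W)^2.$$
Exchanging $P$ and $Q$ bounds the other half of (9). It also gives $\|a+A\,\mathbb E_PX\|_2=\|\mathbb E_Ph\|_2\le C\omega(W)$. ∎

### B.4 Proof of Theorem 1

Counting the supports and values in each row gives $\log|\mathcal N|\le Cd\Delta\log(dn)$. Round the parameters of $P^\star$ toward zero to obtain $P^\circ\in\mathcal N$. This changes the exponent of the model by at most $1/(dn)$, so
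$$W(P^\circ,P^\star)\le\sqrt d\ \mathrm{TV}(P^\circ,P^\star)\le2/n.$$
Let $\zeta=\max_{g\in\mathcal G_0}|\frac1n\sum_tg(X^t)-\mathbb E_{P^\star}g|$. The objective of Algorithm 1 is at most $\varepsilon\sqrt d+\zeta+2/n$ at $P^\circ$, and hence also at $\widehat P$. The set $\mathcal G_0$ contains a maximizer in (1) for this pair. Therefore
$$W(\widehat P,P^\star)\le2\varepsilon\sqrt d+2\zeta+6/n.$$
Each $g\in\mathcal G$ has range at most $\sqrt d$. Hoeffding's inequality and a union bound give $\zeta\le Cd\sqrt{\Delta\log(dn)/n}$ with probability at least $0.99$. For $\lambda<1$, Lemma A.2 improves this by a factor of $\sqrt d$. Propositions 1 and 2 and Pinsker's inequality complete the proof. ∎

## C Results on Lower Bounds

### C.1 Lemma C.1 and its Proof

**Lemma C.1 (Reversing the fields).** *Let $R$ be a distribution of $z$, and let $h(z)\in\mathbb R^m$ satisfy $\|h(z)\|_2\le B\le1$ for all $z$. For $y\in\{\pm1\}^m$, set*
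$$Q_\pm(z,y)\propto R(z)\exp(\pm\langle h(z),y\rangle).$$
*There is a coupling of $Q_+$ and $Q_-$ that agrees on $z$ and disagrees on each $y_j$ with probability at most $2\,\mathbb E_R|h_j|$. Moreover, $\mathrm{TV}(Q_+,Q_-)\ge\mathbb E_R\|h\|_2^2/(3B)$.*

*Proof.* Both models have the $z$-marginal $R(z)\prod_j\cosh h_j(z)/Z$. The product, and hence $Z$, lies in $[1,\sqrt e]$. Given $z$, the spins $y_j$ are independent with means $\pm\tanh h_j$. They can therefore be coupled to disagree with probability $|\tanh h_j|\le|h_j|$. This proves the first claim.

For the second, let $y$ be uniform. By Khintchine's inequality,
$$\mathrm{TV}(Q_+,Q_-)=\frac{\mathbb E_R\mathbb E_y|\sinh\langle h,y\rangle|}{Z}\ge\frac{\mathbb E_R\|h\|_2}{\sqrt{2e}}\ge\frac{\mathbb E_R\|h\|_2^2}{3B}.\qquad∎$$

### C.2 Lemma C.2 and its Proof

**Lemma C.2 (A model with many orthogonal phases).** *Fix $\beta>1$. For large $N$, there is an Ising model $R$ on at most $N$ spins, with width at most $\beta+o(1)$ and external fields $o(1)$, together with $K\asymp\sqrt N/\log^4N$ linear forms $\ell_1,\dots,\ell_K$, such that:*

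1. *the coefficients of each $\ell_k$ have $\ell_1$-norm $1$ and absolute values at most $C\log^2N/N$;*
2. *$\mathbb E_R|\ell_k|\le C/K$ for every $k$;*
3. *$\sum_k\ell_k^2\le1$ everywhere, and $\mathbb E_R\sum_k\ell_k^2\ge c$.*

*The constants depend only on $\beta$.*

*Proof.* Let $K=2^\nu$ be the largest power of two not exceeding $c_0\sqrt N/\log^4N$, where $c_0$ is a small constant chosen below. Write $\chi_1,\dots,\chi_K$ for the characters of $\{0,1\}^\nu$.

**Logical bits.** Take a bit $u_\alpha\in\{0,1\}$ for each vertex $\alpha\in\{0,1\}^\nu$. Take two more bits $v_F,v_F'$ for each of the $K\nu(\nu-1)/8$ two-dimensional faces $F$ of this cube. There are $n_0\le K\nu^2$ bits in total. Define
$$\mathcal E=\sum_F\Big(\sum_{\alpha\in F}u_\alpha-2v_F-4v'_F\Big)^2 .$$
A term vanishes exactly when its face has even parity and its two extra bits take the unique matching values. All faces have even parity exactly when $u$ is affine over $\mathbb F_2$. So $\mathcal E$ has $2K$ zeros, which we call *valid*. In the sign variables $\sigma=(-1)^{\text{bit}}$, their vertex parts are $\pm\chi_k$.

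At most $2K\cdot8^{|V|}$ configurations have a given set $V$ of nonzero terms. Indeed, specify the parity and the two extra bits of each face in $V$. The parities of all faces then determine $u$ up to adding an affine function, and $u$ determines the remaining extra bits.

Let $\pi$ be the distribution proportional to $e^U$, where $U=-2(\log N)\,\mathcal E$. For large $N$,
$$\pi(\text{invalid})\le(1+8N^{-2})^{K\nu^2}-1\le1/K,\qquad \pi(\sigma)\le1/(2K)\ \text{ for valid }\sigma.\tag{11}$$
Write $U$ as a multilinear polynomial of degree two in $\sigma$. The absolute coefficients of the monomials containing $\sigma_i$ sum to at most $\Phi_i$, where $\Phi_i=C\nu^2\log N$ for a vertex bit and $\Phi_i=C\log N$ for an extra bit. Thus $\sum_i\Phi_i^2\le CK\log^6N$.

**Physical spins.** Represent bit $i$ by a block of $s$ spins with average $m_i$, where $s$ is the largest odd integer at most $N/n_0$. Then $s\ge cN/(K\log^2N)\ge\sqrt N$. Let $R_0$ make the blocks independent Curie–Weiss models as in Lemma A.4, and let $\bar m=\mathbb E_{R_0}|m_i|$. Define
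$$R\ \propto\ R_0\cdot\exp\big(U(m/\bar m)\big).$$
This is an Ising model. The blocks contribute less than $\beta$ to its width. The polynomial $U$ contributes at most $\max_i\Phi_i/(\bar m^2s)=o(1)$ to its width and to its external fields.

Under $R_0$, the signs $\sigma_i=\operatorname{sign}m_i$ are uniform and independent of the variables $\zeta_i=|m_i|/\bar m-1$. The $\zeta_i$ are independent and centered, with $\|\zeta_i\|_{\psi_2}\le C/\sqrt s$. Put $\Xi=U(m/\bar m)-U(\sigma)$. By multilinearity, $\mathbb E_{R_0}[\Xi\mid\sigma]=0$. Expanding $U$ around $\sigma$ gives
$$\Xi\le\sum_i(t_i\zeta_i+\Phi_i\zeta_i^2),$$
where $t_i$ depends only on $\sigma$ and $|t_i|\le\Phi_i$. Since $1\le\Phi_i=o(s)$, the standard sub-Gaussian moment bounds yield
$$\mathbb E_{R_0}[e^{2\Xi}\mid\sigma]\le\exp\Big(C\sum_i\Phi_i^2/s\Big)\le\exp\big(CK^2\log^8N/N\big)\le2,$$
provided $c_0$ is small. By Jensen's inequality, $1\le\mathbb E_{R_0}[e^\Xi\mid\sigma]\le\sqrt2$. Hence, for every $\sigma$ and every function $\phi$,
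$$R(\sigma)\le\sqrt2\,\pi(\sigma),\qquad\mathbb E_R\big[|\phi|\ \big|\ \sigma\big]\le\big(2\,\mathbb E_{R_0}[\phi^2\mid\sigma]\big)^{1/2}.\tag{12}$$

**Linear forms.** Set $\ell_k=K^{-1}\sum_\alpha\chi_k(\alpha)m_\alpha$, where the sum is over the vertex blocks. Its coefficients are $\pm1/(Ks)$, which proves the first property.

Suppose that $\sigma$ is valid and that its vertex part is not $\pm\chi_k$. By orthogonality of the characters,
$$\ell_k=\frac{\bar m}K\sum_\alpha\chi_k(\alpha)\sigma_\alpha\zeta_\alpha.$$
Then (12) gives $\mathbb E_R[|\ell_k|\mid\sigma]\le C/\sqrt{Ks}\le C/K$. By (11) and (12), the remaining values of $\sigma$ have total probability at most $C/K$. Since $|\ell_k|\le1$, the second property follows.

Finally, Parseval's identity gives $\sum_k\ell_k^2=K^{-1}\sum_\alpha m_\alpha^2\le1$. By (12), $\mathbb E_R|\zeta_\alpha|\le C/\sqrt s\le1/2$, so $\mathbb E_Rm_\alpha^2\ge\bar m^2/4$. This proves the third property. ∎

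### C.3 Proof of Theorem 2

It suffices to find well-separated $Q_+,Q_-\in\mathcal I(\lambda,\Delta)$ with a coupling in which each coordinate disagrees with probability at most $\varepsilon/2$. If the truth is $Q_-$, the adversary does nothing. If the truth is $Q_+$, it applies the coupling independently to each sample, and does nothing if this would exceed a budget. By the Chernoff bound, a budget is exceeded with probability at most $de^{-\varepsilon n/6}\le0.01$.

The two laws of the observations are therefore within $0.01$ in total variation. Under one of them, the error is at least half the distance between the models with probability at least $1/3$. In the constructions below, unused spins are independent and uniform.

**Part (a).** Let $z$ be uniform on $m=\lfloor d/2\rfloor$ spins, and let $h_j(z)=\eta z_j$. With $\eta=\min\{\lambda,\varepsilon/4,m^{-1/2}\}$, Lemma C.1 gives the coupling and
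$$\mathrm{TV}(Q_+,Q_-)\ge\eta\sqrt m/3\ge c\min\{1,\varepsilon\sqrt d\}.$$
For the Frobenius bound, take $\eta=\min\{\lambda,\varepsilon/2\}$. In both models $z$ is uniform, and the same coupling disagrees on $y_j$ with probability $\tanh\eta\le\varepsilon/2$. The interaction matrices are at distance $2\eta\sqrt{2m}\ge c\,\varepsilon\sqrt d$.

**Part (b).** For $\Delta$ below any fixed constant, the claim follows from (a). Otherwise, apply Lemma C.2 with $\beta=(1+\lambda)/2$ and $N=\lfloor\Delta/2\rfloor$. Let $z$ consist of $L=\lfloor d/\Delta\rfloor$ independent copies of $R$. For each copy and each $k$, add $M=\lfloor N/K\rfloor$ spins $y_j$ with field $h_j=\eta\ell_k$, evaluated on that copy. Choose
$$\eta=\min\{c_1\varepsilon K,\ (ML)^{-1/2}\},$$
where $c_1$ is a small constant.

Each connected component has at most $2N\le\Delta$ spins, so the degree constraint holds. We also have $\eta\le CN^{-1/4}$. A new spin has total coupling $\eta=o(1)$. An old spin gains total coupling at most $\eta KM\cdot C\log^2N/N=o(1)$. Thus $Q_\pm\in\mathcal I(\lambda,\Delta)$ for large $\Delta$.

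Let $B=\eta\sqrt{ML}\le1$. By Lemma C.2, $\|h\|_2\le B$ and $\mathbb E\|h\|_2^2\ge cB^2$. Also, $2\,\mathbb E|h_j|\le C\eta/K\le\varepsilon/2$. Since $ML\ge cd/K$, Lemma C.1 gives the required coupling and
$$\mathrm{TV}(Q_+,Q_-)\ge cB\ge c\min\{1,\varepsilon\sqrt{Kd}\}.$$
Substituting $K\asymp\sqrt\Delta/\log^4\Delta$ completes the proof. ∎

**Proof of Remark 1.** Take two independent copies of $R$ with $N=\lfloor d/4\rfloor$, and call their linear forms $\ell_k$ and $\ell'_k$. For each pair $(k,k')$, add $M=\lfloor d/(2K^2)\rfloor\asymp\log^8d$ spins with field $M^{-1/2}\ell_k\ell'_{k'}$. The width increases by $O(M^{-1/2}\log^2d)=o(1)$.

We have $\|h\|_2\le1$, $\mathbb E\|h\|_2^2\ge c$, and $\mathbb E|h_j|\le CM^{-1/2}K^{-2}\le C\log^4d/d$. Lemma C.1 and the two-point argument above give constant error at $\varepsilon=C\log^4d/d$. ∎

## D Results on Polynomial-Time Learning

### D.1 Proof of Theorem 3

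We may assume $\varepsilon\sqrt d\le1$, since the bound is otherwise trivial. Let $\mu=\mathbb E_{P^\star}X$, and let $\mathbb E_n$ denote the average over the clean samples. Since $\|X-\mu\|_2^2\le4d$, Markov's inequality shows that, with probability at least $0.97$,
$$\big\|(\mathbb E_n-\mathbb E_{P^\star})(X-\mu)^{\otimes k}\big\|_F\le10\sqrt{(4d)^k/n}\qquad\text{for }k\in\{1,2,q\}.\tag{13}$$
We work on this event. It implies $\|\widehat\mu-\mu\|_2\le2\varepsilon\sqrt d+1\le3$.

**Feasibility.** We use Theorem 1.6 of Diakonikolas et al. (2025): if a centered random vector $V$ satisfies $\|\langle v,V\rangle\|_{\psi_2}\le B\|v\|_2$ for all $v$, then for every even $q$,
$$(CB^2q)^{q/2}\|v\|_2^q-\mathbb E\langle v,V\rangle^q$$
is a sum of squares, where $C$ is universal. By Lemma A.2, this applies to $V=X-\mu$.

We also use two elementary facts. For any tensor $T$ of order $q$, the polynomial $\|T\|_F\|v\|_2^q-\langle T,v^{\otimes q}\rangle$ is a sum of squares, as one sees by reshaping $T$ into a square matrix. The nonnegative binary form $2^{q-1}(s^q+t^q)-(s+t)^q$ is also a sum of squares.

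By (13), the first fact lets us replace $\mathbb E_{P^\star}$ by $\mathbb E_n$. The two facts together let us replace $\mu$ by $\widehat\mu$. Thus $(C_1q)^{q/2}\|v\|_2^q-\mathbb E_n\langle v,X-\widehat\mu\rangle^q$ is a sum of squares, and evaluation at the clean samples is feasible in Step 2.

**Accuracy of the repaired moments.** Take any feasible solution. We extend $\widetilde{\mathbb E}=\frac1n\sum_t\widetilde{\mathbb E}_t$ to polynomials whose coefficients depend on $t$; it still satisfies the Cauchy–Schwarz inequality. Let $u_j=(1-x_jX_j^t)/2$, so that $u_j^2=u_j$ and $x_j-X_j^t=-2X_j^tu_j$. The numbers $p_j=\widetilde{\mathbb E}u_j$ satisfy $0\le p_j\le e_j+\varepsilon_j$, and hence $\|p\|_2\le2\varepsilon\sqrt d$.

Let $\ell$ have degree at most one. Cauchy–Schwarz gives
$$|\widetilde{\mathbb E}[X_j^tu_j\ell]|\le\big(p_j\,\widetilde{\mathbb E}[u_j\ell^2]\big)^{1/2}.$$
It also gives $\widetilde{\mathbb E}[u_j\ell^k]\le(p_j\,\widetilde{\mathbb E}[u_j\ell^{2k}])^{1/2}$ for $k\le q/4$, and $\widetilde{\mathbb E}[u_j\ell^{q/2}]\le(p_j\,\widetilde{\mathbb E}\ell^q)^{1/2}$. Chaining these inequalities,
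$$|\widetilde{\mathbb E}[X_j^tu_j\ell]|\le p_j^{1-1/q}\big(\widetilde{\mathbb E}\ell^q\big)^{1/q}.\tag{14}$$

Let $(A,a)$ be the parameters of $\widehat P$ minus those of $P^\star$, and define $f$, $h_j$ and $\tau_j$ as in Appendix B. By (8),
$$f(x)-f(X^t)=-\sum_jX_j^tu_j\Big(2h_j(\widehat\mu)+\langle A_j,x-\widehat\mu\rangle+\langle A_j,X^t-\widehat\mu\rangle\Big).$$
Both inner products have $q$-th moment at most $(C_1q)^{q/2}\tau_j^q$ under $\widetilde{\mathbb E}$. Therefore (14) gives
$$|\widetilde{\mathbb E}f-\mathbb E_nf|\le2\sum_jp_j|h_j(\widehat\mu)|+C\sqrt q\sum_jp_j^{1-1/q}\tau_j .$$
By Jensen's inequality, $\sum_jp_j^{2-2/q}\le d(2\varepsilon)^{2-2/q}$. Put $\Gamma=\|A\|_F+\|a+A\mu\|_2$. Since $\|h(\widehat\mu)\|_2\le3\Gamma$, the last display is at most $C\delta_q\Gamma$.

Expanding $f$ around $\mu$ and using (13) gives $|\mathbb E_nf-\mathbb E_{P^\star}f|\le C\Gamma d/\sqrt n\le C\delta_q\Gamma$. Hence
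$$|\widetilde{\mathbb E}f-\mathbb E_{P^\star}f|\le C\delta_q\Gamma.\tag{15}$$

**Bounding the divergence.** Let $D=\sqrt{\mathrm{KL}(P^\star\|\widehat P)}$. Proposition 1, Proposition 2 and Lemma A.2 give $\Gamma\le C\omega(D)$. Write $\widehat Z$ and $Z^\star$ for the partition functions of the two models. The model $P^\star$ is feasible in Step 3, so (15) yields
$$D^2=\log(\widehat Z/Z^\star)-\mathbb E_{P^\star}f\le\widetilde{\mathbb E}f-\mathbb E_{P^\star}f+\delta_q^2\le C\delta_q\,\omega(D)+\delta_q^2 .$$
If $D\ge\delta_q$, the right side is at most $CD\,\omega(\delta_q)$. Thus $D\le C\omega(\delta_q)$ in all cases, and Pinsker's inequality gives the error bound.

**Running time.** Step 2 is a semidefinite program of size $nd^{O(q)}$. Step 3 minimizes a convex function with polynomially bounded gradients over a polytope of polynomial diameter. Projection onto this polytope is a convex quadratic program of polynomial size. The gradient requires only the first two moments of the current model, and Glauber dynamics samples that model in polynomial time under Dobrushin's condition.

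Projected stochastic gradient descent therefore reaches accuracy $\delta_q^2$ in time $\mathrm{poly}(d,1/\varepsilon)$, with probability at least $0.99$. Since $n\ge d^q+1/\varepsilon^2$, the total time is polynomial in $n$. ∎
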